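\documentclass[final,3p,lefttitle,fleqn,12pt]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}

\def\C{\mathbb C}
\def\T{\mathrm{T}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the Ban--Hu formula for Moore--Penrose inverses of rank-deficient Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ban and Hu expressed the Moore--Penrose inverse of a nonzero rank-deficient complex Toeplitz matrix through its first characteristic polynomial and the inverses of three Toeplitz blocks. We give a short, self-contained proof of their formula. The matrix is first split into a recurrent part and two triangular corners. The three blocks can then be read off, and one rank count shows that all of them are invertible.
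\end{abstract}

\begin{keyword}
Toeplitz matrix \sep Moore--Penrose inverse \sep Linear recurrence \sep Quasi-direct decomposition
\MSC[2020] 15B05 \sep 15A09
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider a complex $m\times n$ Toeplitz matrix $T=(a_{i-j})_{i,j=0}^{m-1,n-1}$. Its Moore--Penrose inverse $T^\dag$ is characterized by the conditions that
\begin{equation}\label{eq:penrose}
TT^\dag T=T,\qquad T^\dag TT^\dag=T^\dag,\qquad TT^\dag\text{ and }T^\dag T\text{ are Hermitian}.
\end{equation}
A matrix $G$ with $TGT=T$ and $GTG=G$ is a $\{1,2\}$-inverse of $T$. We call $T$ rank-deficient if $\rank T<\min\{m,n\}$.

For square $T$, Xu \cite{X1992} represented $T^\dag$ by products of triangular Toeplitz matrices, and Heinig and Hellinger \cite{HH1994} represented it by Bezoutians. Heinig \cite{H2004} later treated matrices of full column rank.

The structure of singular Toeplitz matrices has a longer history. Iohvidov \cite{I1968,I1982} compared a square Toeplitz matrix with a singular extension of a leading submatrix, and obtained its rank as a sum of three numbers, two of which measure the discrepancy in the corners. Fiedler \cite{F1984} studied rank-additive, or quasi-direct, decompositions of Hankel and Toeplitz matrices. Heinig and Rost \cite{HR1984} described Toeplitz kernels by means of characteristic degrees and polynomials.

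In 2026, Ban and Hu \cite[Theorem~3.3]{BH2026} found a formula for $T^\dag$ that is valid for every nonzero rank-deficient $T$. It rests on a reduction $Q^\T TP$ of $T$ to three invertible Toeplitz blocks $A$, $B$, $C$. Their proof, the only one we know of, quotes the rank formula of Heinig and Rost, determines the rank of an auxiliary Toeplitz matrix, and multiplies out $Q^\T TP$. It then shows by contradiction that $B$ and $C$ are invertible, treats $A$ by a second elimination, and verifies the Penrose equations. From the block form they also deduce a quasi-direct decomposition of $T$.

Here we prove the same formula, with the same matrices and hypotheses, by starting from the decomposition. We write $T=R+D$, where the entries of $R$ obey a linear recurrence and $D$ consists of two triangular corners. This splitting is in the spirit of Iohvidov and Fiedler, and it appears in the proof of \cite[Theorem~2.4]{BH2026}. Our point is that it can be made at the outset, with no knowledge of the ranks of $R$ and $D$, and that it then does almost all the work. The summand $R$ yields $A$, and the summand $D$ yields $B$ and $C$. The orders of these blocks add up to $\rank T$, so all three are invertible. The auxiliary matrix, the second elimination and the separate invertibility arguments are no longer needed. We also prove in a few lines the one case of the rank formula that we use, so no result on Toeplitz matrices is assumed. The last step is a textbook identity for generalized inverses.

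Section~\ref{sec:dec} establishes the block form and, as a by-product, recovers the existence and uniqueness of the quasi-direct decomposition. Section~\ref{sec:formula} contains the formula for $T^\dag$. An example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes.

\section{Decompositions of rank-deficient Toeplitz matrices}\label{sec:dec}

Throughout, $T$ is rank-deficient and $r=\rank T$. Rows and columns are numbered from $0$, and blocks of size zero are allowed.

We begin with the first characteristic polynomial. For positive integers $k,l$ with $k+l=m+n$, let $T_{k,l}$ be the $k\times l$ Toeplitz matrix with rows
\[
(a_h,a_{h-1},\dots,a_{h-l+1}),\qquad h=l-n,\dots,m-1 .
\]
These matrices form the \emph{family} of $T=T_{m,n}$. They all have the same list of diagonals $a_{1-n},\dots,a_{m-1}$, so each of them has the same family.

The next lemma is a case of the rank formula in \cite{HR1984}, and shifting kernel vectors is a standard device of that theory. For other proofs, in Hankel form, see \cite{E2002} and \cite[Section~2]{DG2021}.

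\begin{lemma}\label{lem:rank}
If $T$ is rank-deficient of rank $r$, then $\rank T_{k,l}=r$ whenever $k,l>r$.
\end{lemma}

\begin{proof}
Take any member of the family with $k\ge2$ and $K=\Ker T_{k,l}\ne\{0\}$. The kernel of $T_{k-1,l+1}$ contains both $K\times\{0\}$ and $\{0\}\times K$. These two copies of $K$ differ, since $(x,0)\notin\{0\}\times K$ for a nonzero $x\in K$ with the fewest leading zeros. So in passing from $T_{k,l}$ to $T_{k-1,l+1}$ the nullity increases, and hence the rank does not. Starting from $T$, we get $\rank T_{k,l}\le r$ for all $l\ge n$. Starting from $T^\T$, we get the same for all $l\le n$.

Thus a rank-deficient Toeplitz matrix has the largest rank in its family. If $k,l>r$, then $T_{k,l}$ is itself rank-deficient, so its rank is also the largest.
\end{proof}

By the lemma, the member with $k=\lfloor (m+n)/2\rfloor$ has rank $r$. That is, $r$ is the \emph{first characteristic degree}, denoted by $n_1$ in \cite{BH2026}. The lemma also shows that $\Ker T_{m+n-r-1,\,r+1}$ is spanned by one nonzero vector $(p_0,\dots,p_r)^\T$. The \emph{first characteristic polynomial} of $T$ is
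\[
p(z)=\sum_{\nu=0}^r p_\nu z^\nu=p_tz^t+\dots+p_sz^s,\qquad p_tp_s\neq0 .
\]
Put $d=s-t$ and $u=r-s$, so that
\begin{equation}\label{eq:sum}
t+d+u=r .
\end{equation}
In every block matrix below, the $m$ row indices of $T$ are divided into consecutive groups of sizes $(u,\,d,\,m-r,\,t)$, and its $n$ column indices into groups of sizes $(t,\,d,\,n-r,\,u)$.

The matrices $P$ and $Q$ of \cite{BH2026} are defined as follows. To form $P$, keep the second block column of $I_n$. Replace every other column $j$ by the vector $(p_t,\dots,p_s)^\T$, padded with zeros so that it starts in row $j$ if $j<t$, and ends in row $j$ if $j\ge t+d$. Form $Q$ from $I_m$ in the same way, with $u$ in place of $t$ in these two inequalities and with the reversed vector $(p_s,\dots,p_t)^\T$. Thus
\begin{equation}\label{eq:PQ}
P=\begin{pmatrix}
P_1&O&O&O\\
\ast&I_d&\ast&\ast\\
O&O&P_3&\ast\\
O&O&O&P_4
\end{pmatrix},\qquad
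Q=\begin{pmatrix}
Q_1&O&O&O\\
\ast&I_d&\ast&\ast\\
O&O&Q_3&\ast\\
O&O&O&Q_4
\end{pmatrix}.
\end{equation}
Here $P_1,Q_1$ are lower triangular Toeplitz and $P_3,P_4,Q_3,Q_4$ are upper triangular Toeplitz, each with $p_t$ or $p_s$ on its diagonal. In particular, $P$ and $Q$ are invertible.

\begin{theorem}[{Ban and Hu \cite[Theorem~2.1]{BH2026}}]\label{thm:block}
For every rank-deficient Toeplitz matrix $T\in\C^{m\times n}$,
\begin{equation}\label{eq:block}
Q^\T TP=\begin{pmatrix}
O&O&O&B\\
O&A&O&O\\
O&O&O&O\\
C&O&O&O
\end{pmatrix},
\end{equation}
where $A=(a_{u-t+i-j})_{i,j=0}^{d-1}$ is the $(2,2)$ block of $T$, the block $B$ is upper triangular Toeplitz of order $u$, and $C$ is lower triangular Toeplitz of order $t$. All three are invertible.
\end{theorem}

\begin{proof}
The definition of $p$ says that
\[
p_ta_{h-t}+\dots+p_sa_{h-s}=0,\qquad r+1-n\le h\le m-1 .
\]
In other words, the stretch $a_{u+1-n},\dots,a_{m-1-t}$ obeys a linear recurrence of order $d$. As $p_tp_s\ne0$, the recurrence can be run in both directions. So this stretch extends to a sequence $(c_h)_{h\in\mathbb Z}$ with
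\begin{equation}\label{eq:rec}
p_tc_{h-t}+\dots+p_sc_{h-s}=0\qquad\text{for all }h\in\mathbb Z .
\end{equation}
(If $d=0$, this is the zero sequence.) The $m\times n$ matrix $R=(c_{i-j})$ agrees with $T$ outside the top $u$ and the bottom $t$ diagonals. Hence
\begin{equation}\label{eq:split}
T=R+D,\qquad
D=\begin{pmatrix}
O&O&O&B_0\\
O&O&O&O\\
O&O&O&O\\
C_0&O&O&O
\end{pmatrix},
\end{equation}
with $B_0$ upper and $C_0$ lower triangular Toeplitz.

By \eqref{eq:rec}, $Rx=0$ for every column $x$ of $P$ outside the second block column, and $y^\T R=0$ for every such column $y$ of $Q$. The remaining columns are those of the identity. So $Q^\T RP$ retains the $(2,2)$ block of $R$, which is $A$, and is zero elsewhere. By \eqref{eq:PQ}, $Q^\T DP$ has the same shape as $D$, with corners
\begin{equation}\label{eq:BC}
B=Q_1^\T B_0P_4,\qquad C=Q_4^\T C_0P_1 .
\end{equation}
The three factors of $B$ are upper triangular Toeplitz and those of $C$ are lower triangular Toeplitz, so the same holds for $B$ and $C$. This proves \eqref{eq:block}.

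Finally, by \eqref{eq:block} and \eqref{eq:sum},
\[
\rank A+\rank B+\rank C=\rank T=d+u+t .
\]
Since $A,B,C$ have orders $d,u,t$, each of them has full rank.
\end{proof}

\begin{remark}
The sequence $(c_h)$ is needed only in the proof. By \eqref{eq:block}, the blocks $B$ and $C$ can be computed from $p$ and the entries of $T$, and they are exactly the blocks of \cite{BH2026}.
\end{remark}

Section~\ref{sec:formula} uses nothing beyond Theorem~\ref{thm:block}. Before turning to it, we show that the other structure theorem of \cite{BH2026} also follows quickly.

A Toeplitz matrix of rank $e$ is \emph{proper} if its leading $e\times e$ submatrix is invertible, a condition that is void for $e=0$. An $m\times n$ Toeplitz matrix is \emph{degenerate} if it vanishes outside its top $u'$ and bottom $t'$ diagonals, for some $u',t'\ge 0$ with $u'+t'<\min\{m,n\}$. When $u'$ and $t'$ are minimal, its rank is $u'+t'$, because the two corner triangles are then invertible and share no row or column.

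\begin{theorem}[{Ban and Hu \cite[Theorem~2.4]{BH2026}}]\label{thm:qd}
A rank-deficient Toeplitz matrix $T\in\C^{m\times n}$ is, in exactly one way, the sum of a proper and a degenerate Toeplitz matrix whose ranks add up to $\rank T$. This decomposition is \eqref{eq:split}.
\end{theorem}

\begin{proof}
The preceding proof gives $\rank R=d$ and $\rank D=u+t$, and $D$ is degenerate. By \eqref{eq:rec}, the first $d$ columns of $R$ span all its columns, and likewise for the rows. So the leading $d\times d$ submatrix of $R$ has rank $d$, and $R$ is proper.

For uniqueness, suppose first that $T$ itself is proper, so that its first $r$ columns are independent, as are its first $r$ rows. By \eqref{eq:block}, column $r-u$ of $P$ is a dependence among the first $r-u+1$ columns of $T$, and column $r-t$ of $Q$ is a dependence among the first $r-t+1$ rows. Hence $u=t=0$. Thus the whole list of diagonals of a proper rank-deficient Toeplitz matrix obeys a recurrence whose order is the rank and whose extreme coefficients are nonzero.

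Now let $T=R'+D'$ be any decomposition as in the statement, and put $e=\rank R'\le r$. The last paragraph applies to $R'$. Multiplying the polynomials of the recurrences for $R$ and $R'$, we see that the diagonals of $R-R'$ obey a recurrence of order $d+e$ with nonzero extreme coefficients. But $R-R'=D'-D$, where $D$ and $D'$ are degenerate of ranks $r-d$ and $r-e$. So at least
\[
m+n-1-(r-d)-(r-e)>d+e
\]
consecutive diagonals of $R-R'$ vanish. The recurrence forces all the others to vanish. Hence $R'=R$ and $D'=D$.
\end{proof}

\section{The formula for the Moore--Penrose inverse}\label{sec:formula}

It remains to invert the three blocks and to project. The passage from a $\{1,2\}$-inverse to $T^\dag$ is standard (see \cite{BG2003}), and we include the argument.

\begin{theorem}[{Ban and Hu \cite[Theorems~3.1 and~3.3]{BH2026}}]\label{thm:main}
Suppose that the Toeplitz matrix $T\in\C^{m\times n}$ is nonzero and rank-deficient. With $P,Q,A,B,C$ as in Theorem~\ref{thm:block}, put
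\[
W=\begin{pmatrix}
O&O&O&C^{-1}\\
O&A^{-1}&O&O\\
O&O&O&O\\
B^{-1}&O&O&O
\end{pmatrix}\in\C^{n\times m}.
\]
Then $G=PWQ^\T$ is a $\{1,2\}$-inverse of $T$, and
\begin{equation}\label{eq:main}
T^\dag=(I_n-\widetilde N)\,PWQ^\T\,(I_m-\widetilde M),
\end{equation}
where $\widetilde N$ and $\widetilde M$ are the orthogonal projections onto $\Ker T$ and $\Ker T^*$.
\end{theorem}

\begin{proof}
Let $S=Q^\T TP$. By \eqref{eq:block}, $WS=\diag(I_t,I_d,O,I_u)$. Hence $SWS=S$ and $WSW=W$, that is, $TGT=T$ and $GTG=G$. By \eqref{eq:penrose}, $T^\dag T$ is a Hermitian idempotent with the same kernel as $T$, and $TT^\dag$ is one with the same range as $T$. They therefore equal $I_n-\widetilde N$ and $I_m-\widetilde M$, and
\[
T^\dag=T^\dag TT^\dag=(T^\dag T)\,G\,(TT^\dag)=(I_n-\widetilde N)\,G\,(I_m-\widetilde M).
\]
This is \eqref{eq:main}.
\end{proof}

The projections are explicit as well. Let $N$ be the third block column of $P$, and let $M$ be the complex conjugate of the third block column of $Q$. By \eqref{eq:block}, the columns of $N$ and $M$ are bases of $\Ker T$ and $\Ker T^*$; they are the bases given in \cite[Section~3]{BH2026}. Consequently $\widetilde N=N(N^*N)^{-1}N^*$ and $\widetilde M=M(M^*M)^{-1}M^*$.

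\section{An example}\label{sec:example}

The smallest size at which all three blocks can occur is $4\times4$. For $\beta\gamma\ne0$, the matrix
\[
T=\begin{pmatrix}
1&1&1&1+\beta\\
1&1&1&1\\
1&1&1&1\\
1+\gamma&1&1&1
\end{pmatrix}
\]
has rank $3$ and $p(z)=z-z^2$, so $t=d=u=1$. The recurrence \eqref{eq:rec} says that $(c_h)$ is constant. Thus $R$ is the all-ones matrix, $B_0=\beta$ and $C_0=\gamma$. We have
\[
P=\begin{pmatrix}
1&0&0&0\\
-1&1&1&0\\
0&0&-1&1\\
0&0&0&-1
\end{pmatrix},\qquad
Q=\begin{pmatrix}
-1&0&0&0\\
1&1&-1&0\\
0&0&1&-1\\
0&0&0&1
\end{pmatrix},
\]
and $A=1$, while \eqref{eq:BC} gives $B=\beta$ and $C=\gamma$. Both kernels are spanned by $(0,1,-1,0)^\T$, so $I_4-\widetilde N=I_4-\widetilde M$ averages the two middle coordinates. With $e_0,\dots,e_3$ the standard basis and $v=(e_1+e_2)/2$, formula \eqref{eq:main} becomes
\[
T^\dag=vv^\T+\gamma^{-1}(e_0-v)(e_3-v)^\T+\beta^{-1}(e_3-v)(e_0-v)^\T .
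\]
Direct multiplication confirms that $TT^\dag=T^\dag T=e_0e_0^\T+2vv^\T+e_3e_3^\T$.

\section{Conclusions}\label{sec:concl}

The Ban--Hu formula follows from two facts about a rank-deficient Toeplitz matrix. Its entries obey a recurrence away from two corners, and the order of that recurrence and the sizes of the corners add up to the rank. The first fact gives the block form, and the second makes the blocks invertible. The proofs in Section~\ref{sec:dec} and the construction of the $\{1,2\}$-inverse work over any field. The complex numbers enter only with the orthogonal projections.

\end{document}
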